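# DETERMINISTIC METHODS WITH FEW DUAL VECTORS REDUCE VOLUME MORE SLOWLY THAN THE ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

Consider a deterministic method that learns a system of linear inequalities in $n$ variables one violated constraint at a time, and encloses the feasible region in a polytope by keeping $n+k$ nonnegative combinations of the constraints. We bound the long-run decrease per iteration in the log-volume of this polytope when an adversary supplies the constraints of a possibly infeasible system. However the trial points and combinations are chosen, the decrease is $O(k^2/n^2)$ for $k\le c\sqrt n$, and $o(1/n)$ for $k=o(n/\log^2n)$. In this model, therefore, no fixed number of extra dual vectors improves the order of the simplices method, and a nearly linear number is needed to match the ellipsoid method.

*Key words.* Ellipsoid method, simplices method, dual variables, linear inequalities, lower bounds.

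## 1. Introduction.

The ellipsoid method encloses a polyhedron
$$X=\{x\in R^n:A^Tx\le u\}$$
in ellipsoids whose log-volumes fall by at least $1/(2(n+1))$ per iteration. Burrell and Todd [5] showed that each enclosure can come with a short proof. Any *dual vector* $\mu\ge0$ yields a valid inequality $\mu^TA^Tx\le\mu^Tu$. Their algorithm keeps one dual vector per constraint, and the resulting inequalities, together with the constraints in use, define a polytope inside the current ellipsoid.

They contrasted their scheme with the simplices method of Levin and Yamnitsky [10]. That method keeps only $n+1$ dual vectors, but its guaranteed decrease in log-volume is of order $n^{-2}$ rather than $n^{-1}$. As they pointed out, its update leaves much freedom unused. We ask whether this freedom, helped by some additional dual vectors, can give the rate of [5] with proofs almost as short as those of [10].

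Let $k\ge1$ and $m=n+k$. A *$k$-method* maintains a bounded polyhedron defined by at most $m$ inequalities. The first one, $P_0$, has nonempty interior and is defined by constraints of the system. In iteration $t$ the method picks any point $y$ and is given a constraint $g_t\ge0$, where $g_t$ is a nonconstant affine function with $g_t(y)<0$. It then picks
$$P_t\supset P_{t-1}\cap\{x:g_t(x)\ge0\}. \tag{1}$$
By the Farkas lemma, while the right-hand side has interior points, this amounts to forming $m$ nonnegative combinations of the old inequalities and the new one. The choices may be arbitrary deterministic functions of the entire history.

Let $r(n,k)$ be the supremum of those $\rho$ for which some $k$-method keeps $e^{\rho t}\operatorname{vol}P_t$ bounded, over all $t$ and all replies. The simplices method gives $r(n,k)=\Omega(n^{-2})$. Vaidya's method [15] gives a rate bounded below by an absolute constant with $O(n)$ inequalities, and Anstreicher [1] reduced their number to $25n$.

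We will prove that, for absolute constants $c,C>0$,
$$r(n,k)\le \frac{Ck^2}{n^2}\qquad\text{if } k\le c\sqrt n, \tag{2}$$
$$r(n,k)\le \frac Cn\left(\frac{k\log^2n}{n}\right)^{1/24}\qquad\text{if } k\le \frac{cn}{\log^2n}. \tag{3}$$
Thus $r(n,k)=\Theta(n^{-2})$ for every fixed $k$. Moreover, the least $k$ that attains the ellipsoid rate is $\Omega(n/\log^2n)$ and $O(n)$.

Later work on certificates has mainly supplied algorithms; see Nemirovski, Onn and Rothblum [13], Lamperski, Freund and Todd [9], and Todd [14]. Bartels [2] studied the size of the numbers in the simplices method. The lower bounds of Marsden et al. [12] and Blanchard, Zhang and Jaillet [4] restrict the number of bits of memory, which is unlimited here. We know of no published bound that separates all $k$-methods from the ellipsoid rate, even for $k=2$.

The difficulty is that no such bound holds for a single iteration. A method with a spare inequality can store a cut and reduce the volume by a constant factor. We must show that these gains cannot be renewed quickly, although all $m$ inequalities may be recombined at every step. We therefore let an adversary choose the cuts over long phases, and bound the gain of a whole phase at once.

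Phases are set up in §2, and §3 introduces a feasible point that the adversary can move cheaply. We prove (2) in §4 and (3) in §5, and §6 discusses the scope of these results. The Appendix proves two geometric facts used in §5.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $e_i$ for a unit vector, and $\mathbf 1$ for a vector of ones. The letter $C$ denotes absolute constants that may change from line to line. By decreasing $c$ we may assume that $n$ is large. We often use the fact that the sum of the singular values of a matrix is at most the sum of the norms of its rows.

## 2. Dividing the iterations into phases.

A *list* is a family $f_1,\dots,f_m$ of affine functions, none identically zero, such that $P=\{f\ge0\}$ is bounded and has interior points. The constant function 1 may serve as padding. Appending the current cut gives the *extended list*.

Weights $w\ge0$ on a list or extended list are *balanced* if $\sum_h w_hf_h\equiv m$. If $x^\circ$ maximizes $\sum_h\log f_h$ for a list, then its *central weights* $w_h=1/f_h(x^\circ)$ are balanced.

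Let $M(w)$ be the matrix with rows $w_h\nabla f_h^T$, and let $\Delta(w)$ be the largest absolute value of its $n\times n$ minors. Put $N=\binom mn$. For the central weights, $P$ contains $\{x:|M(w)(x-x^\circ)|\le1\}$. The Cauchy–Binet formula therefore gives
$$\operatorname{vol}P\ge \frac{\omega_n}{N^{1/2}\Delta(w)}, \tag{4}$$
where $\omega_n$ is the volume of the unit ball. Ratios of values of $\Delta$ do not depend on the coordinates.

At the start of a phase, we multiply the functions by their central weights and change coordinates so that the list becomes
$$s(x)=\mathbf 1+Fx,\qquad F^TF=I,\qquad F^T\mathbf 1=0.$$
The rows of $F$ have norm at most one, and its largest absolute $n\times n$ minor $\Delta_0$ is at least $N^{-1/2}$. The phase ends after $T$ iterations, or earlier if the central weights of a new list have $\Delta(w)<\Delta_0$.

**PROPOSITION 2.1.** *Suppose that in every phase the adversary can ensure that the intersections in (1) have interior points, and that all central weights satisfy $\Delta(w)\le e^{2J}\Delta_0$. Then $r(n,k)\le2J/T$.*

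**PROOF.** A phase that ends early decreases $\Delta$. Hence, in fixed coordinates, $\log\Delta$ grows by at most $2J(t/T+1)$ in $t$ iterations. Now use (4). ■

Within a phase, we number the cuts from one and express each new list by nonnegative combinations of the preceding extended list. Composing these expressions gives
$$f_h=\sum_i\alpha_{hi}s_i+\sum_t\Lambda_{ht}g_t,\qquad \alpha,\Lambda\ge0.$$
For any real coefficient vector $z$ on the list, put $v(z)=\alpha^Tz$ and $\lambda(z)=\Lambda^Tz$. When weights $w$ are understood, we write $v=v(w)$, $\lambda=\lambda(w)$ and $W=\operatorname{diag}(w)$. Finally, define
$$G(v)=\sum_i(2\sqrt{v_i}-2),\qquad H(v)=\sum_i(\sqrt{v_i}-1)^2.$$
Since $\log a\le2\sqrt a-2$ and $\log(1/8)<-2$, we have
$$\sum_i v_i=m+G(v)+H(v),\qquad \log\max\{v_i,1/8\}\le2\sqrt{v_i}-2. \tag{5}$$

## 3. Maintaining a witness.

The adversary assigns a margin $\pi_t>0$ to each cut. A *witness* is a pair $(x,p)$, with $x\in R^n$ and $0<p\in R^m$, such that
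$$f_h(x)\ge\sum_i\alpha_{hi}\frac{1+p_i}2+\sum_t\Lambda_{ht}\pi_t\qquad\text{for all }h. \tag{6}$$
Its *energy* is $\Phi(p)=\frac12\sum_i(1/p_i-1)$.

At the start of a phase, $(0,\mathbf 1)$ is a witness of energy zero. A witness with $g_t(x)\ge\pi_t$ is also a witness for the extended list, and hence for the next list. Its existence shows that the intersection in (1) has interior points.

**PROPOSITION 3.1.** *Let $(x,p)$ be a witness and let $w$ be balanced. Then $\sum_i v_i\le2m$, and for $0\le v'\le v$,*
$$G(v')+\tfrac12H(v')+\tfrac12\sum_i\left(\sqrt{v_i'p_i}-1/\sqrt{p_i}\right)^2+\tfrac12|v-v'|_1+\pi^T\lambda\le\Phi(p). \tag{7}$$

**PROOF.** Combining (6) with the weights $w$ gives $\sum_i v_i(1+p_i)/2+\pi^T\lambda\le m$, which proves the first claim. Replacing $v$ by $v'$ decreases the left-hand side by at least $|v-v'|_1/2$. Now sum, with $a=v_i'$, the identities
$$\frac{a(1+p_i)}2-1+\frac{1/p_i-1}2=(2\sqrt a-2)+\frac{(\sqrt a-1)^2}2+\frac{(\sqrt{ap_i}-1/\sqrt{p_i})^2}2.\quad■$$

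Next we show that a witness can be moved in most directions at quadratic cost. Write $M=M(w)=W\alpha F+M_1$, so that $M_1$ is the contribution of the cuts.

**PROPOSITION 3.2.** *Let a list have a witness $(x,p)$ and balanced weights with $\Delta(w)\ge\Delta_0$. Suppose that $k$, $\log N$, $\Phi(p)$, $H(v)$ and the sum of the row norms of $M_1$ are all at most $Y$. Then:*

(a) *At most $30Y$ singular values of $M$ lie outside $[1/2,2]$.*

(b) *There is a subspace $V\subset R^n$ of codimension at most $CY$ with the following property. For every $\xi\in V$ with $|\xi|\le1/64$, there are two witnesses $(x\pm\xi,p\pm\delta)$ whose energies sum to at most $2\Phi(p)+C|\xi|^2$.*

**PROOF.** By (5) and (7), $\sum v_i\le m+2Y$. The singular values $\sigma_i$ of $M$ therefore satisfy
$$\sum\sigma_i\le\sum v_i+Y\le n+4Y,\qquad \prod\sigma_i\ge\Delta(w)\ge e^{-Y}.$$
Thus $\sum(\sigma_i-1-\log\sigma_i)\le5Y$. Every term is nonnegative, and a term with $\sigma_i\notin[1/2,2]$ exceeds $1/6$. This proves (a).

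Also $\sum\sigma_i\ge n+\sum\log\sigma_i\ge n-Y$. Hence $\sum v_i\ge m-3Y$ and $G(v)\ge-4Y$. By (7),
$$\sum_i\left[(\sqrt{v_i}-1)^2+(\sqrt{v_ip_i}-1/\sqrt{p_i})^2\right]\le10Y.$$
An index with $p_i<1/2$ contributes at least $(\sqrt2-1)^2>1/6$, through the first term if $v_i\ge2$ and through the second otherwise. So there are at most $60Y$ such indices.

On a subspace of $R^n$ of codimension at most $34Y$ we have $|Mz|\ge|z|/2$ and $|M_1z|\le|z|/4$. Its image $Z$ under $F$ has codimension at most $35Y$ in $R^m$, and $|W\alpha\delta|\ge|\delta|/4$ for $\delta\in Z$. Consider the pairs $(\xi,\delta)\in R^n\times Z$ such that

- $\nabla f_h^T\xi=(\alpha\delta)_h/2$ for $h=1,\dots,m$;
- $\delta_i=0$ whenever $p_i<1/2$;
- $\xi$ is orthogonal to the right singular vectors of $M$ with $\sigma_i>2$.

They form a space of dimension at least $n-CY$, on which
$$|\delta|\le4|W\alpha\delta|=8|M\xi|\le16|\xi|.$$
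Its projection $V$ on the first component therefore has the same dimension.

If $|\xi|\le1/64$, then $|\delta|\le1/4$, and both $(x\pm\xi,p\pm\delta)$ are witnesses. Their energies sum to
$$2\Phi(p)+\sum_i\frac{\delta_i^2}{p_i(p_i^2-\delta_i^2)}\le2\Phi(p)+11|\delta|^2.\quad■$$

Both of our adversaries use a parameter $\nu\le1/512$ in the same way. Let $\Phi^*$ be the infimum of the energies of witnesses for the current list. The adversary takes a witness of energy at most $\Phi^*+\nu^2$, moves it by some $\xi\in V$ with $|\xi|\le8\nu$, and supplies a cut that the moved witness satisfies with the required margin.

The opposite move yields energy at least $\Phi^*$. So the moved witness has energy at most $\Phi^*+C_1\nu^2$, for an absolute constant $C_1\ge1$. Set
$$T=\lfloor J/(C_1\nu^2)\rfloor .$$
Then every witness used in a phase has energy at most $J$. If $T\ge1$ and the hypothesis of Proposition 2.1 holds, we obtain
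$$r(n,k)\le4C_1\nu^2. \tag{8}$$

## 4. Cuts opposite to the facets.

In this section $k\le c\sqrt n$, $J=4k$, and $\nu=KJ/m$. Here $K>192$ is an absolute constant fixed in §4.3, and $c$ is chosen after $K$. For small $c$ we have $\nu\le1/512$ and $T\ge1$.

4.1. *Estimating minors.* Below, a subscript $B$ selects the columns in an $n$-element set $B$.

**PROPOSITION 4.1.** *Let $Z'$ and $Z''$ be nonnegative $n\times(n+\kappa)$ matrices whose $i$th column sums are at most $\beta_i>0$ and $\tau_i\le\beta_i$, respectively. Then*
$$\sum_B|\det(Z'-Z'')_B|\prod_{i\notin B}(\beta_i-\tau_i)\le2^\kappa\prod_i\beta_i.$$

**PROOF.** Scale the columns so that every $\beta_i=1$. Take independent random vectors $a_i,b_i\in\{0,e_1,\dots,e_n\}$ whose means are the $i$th columns of $Z'$ and $Z''$. Regard $a_i$ and $b_i$ as the ends of an edge in a graph on these $n+1$ points.

The determinant of $(a_i-b_i)_{i\in B}$ is $\pm1$ if $B$ is a spanning tree and zero otherwise. Its mean is $\det(Z'-Z'')_B$. Also, $b_i=0$ with probability at least $1-\tau_i$. By independence, the sum to be bounded is at most the expected number of spanning trees that contain every edge with $b_i\ne0$.

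If such a tree exists, contract those edges. All remaining edges meet the vertex 0, and a tree chooses one edge at each other vertex. If these vertices have degrees $n_j$, then $\sum(n_j-1)\le\kappa$. The number of trees is $\prod n_j\le2^\kappa$. ■

We need two further facts. Suppose that $w'$ is a weight vector on a new list, and let $w''$ be the weight vector that it induces on the preceding extended list. Then $M(w')=\Theta M(w'')$, where $\Theta\ge0$ has column sums at most one. Proposition 4.1 with $Z''=0$ and the Cauchy–Binet formula give
$$\Delta(w')\le2^{k+1}\Delta(w''). \tag{9}$$

Next, for weights $w,w''$ on an extended list and $0<\theta<1$,
$$\Delta((1-\theta)w+\theta w'')\ge2^{-(k+1)}\Delta(w)^{1-\theta}\Delta(w'')^\theta. \tag{10}$$
To see this, let the row sets $B$ and $B''$ attain $\Delta(w)$ and $\Delta(w'')$. Bound the mixed weights below by $w_h^{1-\theta}(w_h'')^\theta$ on $B\cap B''$, by $(1-\theta)w_h$ on $B\setminus B''$, and by $\theta w_h''$ on $B''\setminus B$. Take the geometric mean of the two minors with exponents $1-\theta$ and $\theta$. Since $|B\setminus B''|\le k+1$ and $(1-\theta)^{1-\theta}\theta^\theta\ge1/2$, we obtain (10).

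4.2. *Confining the weights.* Let $q=\lfloor m/(4k)\rfloor$. At the start of a phase we select $q$ disjoint sets of $2k$ indices, called *layers*, with union $S$ and complement $R$. We require that, for every layer $I$,
$$z_i^2\le\sum_{h\in I}z_h^2\qquad\text{for all }i\in R\text{ and }z\in\ker F^T. \tag{11}$$

The layers come from the exchange argument used for volumetric spanners [3]. Represent the coordinate functionals on the $k$-dimensional space $\ker F^T$ by vectors $a_i$, and work in the span of those not yet selected. Among the unselected indices, choose a set $I$ of size $2k$ maximizing the determinant of $\Sigma=\sum_{h\in I}a_ha_h^T$. Put $l_{ih}=a_i^T\Sigma^{-1}a_h$.

Some $h\in I$ has $l_{hh}\le1/2$. Exchanging it for a remaining index $i$ multiplies the determinant by $(1+l_{ii})(1-l_{hh})+l_{ih}^2$. Hence $l_{ii}\le1$, and the Cauchy–Schwarz inequality gives (11). Note that $m/4\le|S|\le m/2$.

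Every cut will have the form
$$g_t=\sum_{i\in I_t}(s_i(x)+\nu-s_i),\qquad \pi_t=\nu|I_t|, \tag{12}$$
where $x$ is the moved witness point and $I_t$ is either $S$ or a single index of $R$.

For balanced weights, let $\tau_i$ be the sum of the $\lambda_t$ with $i\in I_t$. Then $v-\tau\in\ker F^T$ and $\pi^T\lambda=\nu|\tau|_1$, and $\tau$ has a common value $\tau_S$ on $S$. Call the weights *tame* if
$$\tau_S<1/16\quad\text{and}\quad v_i-\tau_i>1/16\quad\text{for all }i\in R. \tag{13}$$

Suppose that (13) holds with weak inequalities. With $\beta_i=\max\{v_i,1/8\}$ we have $\beta_i-\tau_i\ge1/16$ for every $i$. Any $n$ rows of $M(w)$ form a matrix $(Z'-Z'')F$, with $Z'$ and $Z''$ as in Proposition 4.1. That proposition, the Cauchy–Binet formula and (5) give $\Delta(w)\le32^ke^{G(v)}\Delta_0$. By (7),
$$\log(\Delta(w)/\Delta_0)\le2J-\tfrac12H(v)-\nu|\tau|_1. \tag{14}$$

**PROPOSITION 4.2.** *Suppose that the cuts so far have the form (12), with witnesses of energy at most $J$. If the current central weights have $\Delta(w)\ge\Delta_0$, then they are tame.*

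**PROOF.** We first show that $\Delta(w)<e^{-J}\Delta_0$ for any balanced weights that satisfy (13) weakly, with at least one equality. If $\tau_S=1/16$, then $\nu|\tau|_1\ge\nu m/64>3J$, and (14) applies.

Otherwise $v_i-\tau_i=1/16$ for some $i\in R$. The vector $z=v-\tau-(1-\tau_S)\mathbf 1$ lies in $\ker F^T$, has $z_i\le-7/8$, and agrees with $v-\mathbf 1$ on $S$. By (11), $\sum_{h\in I}(v_h-1)^2\ge49/64$ on every layer.

If a layer contributed less than $1/9$ to $H(v)$, we would have $|v_h-1|\le\frac73|\sqrt{v_h}-1|$ on it, and this sum would be below $49/81$. Thus $H(v)/2\ge q/18>3J$ for small $c$, and (14) applies again.

We now use induction. Initially $v=\mathbf 1$ and $\tau=0$. Let $w$ be the tame central weights before an iteration, extended by a zero weight on the cut; they satisfy $\Delta(w)\ge\Delta_0$ since the phase has not ended. Suppose that the next central weights $w'$ have $\Delta(w')\ge\Delta_0$. They induce balanced weights $w''$ on the extended list, with the same $v$ and $\tau$ as $w'$.

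By (9) and (10), $\Delta\ge4^{-(k+1)}\Delta_0\ge e^{-J}\Delta_0$ along the segment from $w$ to $w''$. The segment starts in the region (13) and cannot meet its boundary. Hence $w''$ is tame, and so is $w'$. ■

4.3. *Choosing the cut.* While the phase lasts, Proposition 4.2 and (14) give $H(v)\le4J$ and $|\tau|_1\le2m/K$ for the central weights. The row norms of $M_1$ sum to at most $|\tau|_1$. So Proposition 3.2 applies with $Y=2m/K$. Fix $K$ so large that $FV$ has codimension at most $m/8$ in $R^m$.

Let $\Pi$ be the orthogonal projection on $FV$, and call $i\in R$ *mobile* if $\Pi_{ii}\ge1/2$. Since $\sum_i(1-\Pi_{ii})\le m/8$ and $|R|\ge m/2$, at least $m/4$ indices are mobile. For each of them, the equation $F\xi=\Pi e_i/\Pi_{ii}$ defines $\xi\in V$ with $(F\xi)_i=1$ and $|\xi|\le\sqrt2$.

Given the trial point $y$ and the witness point $x$, put $z=s(y)-s(x)$, so that $\sum z_i=0$. If $z_i>\nu$ for some $i\in R$, or if $\sum_{i\in S}z_i>\nu|S|$, then the corresponding cut (12) is violated at $y$ and no move is needed.

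Otherwise the components of $z$ outside the mobile indices sum to at most $3\nu m/4$. Hence some mobile $i$ has $z_i\ge-3\nu$. Moving $x$ by $-5\nu\xi$ makes $z_i\ge2\nu$, and the cut with $I_t=\{i\}$ is then violated at $y$.

The adversary can therefore complete the phase. Proposition 4.2 and (14) give $\Delta(w)\le e^{2J}\Delta_0$ throughout, and (8) yields our first result.

**THEOREM 4.3.** *There are absolute constants $c,C>0$ such that $r(n,k)\le Ck^2/n^2$ whenever $1\le k\le c\sqrt n$.* ■

## 5. Cuts spread over many facets.

For larger $k$ the margins of §4 are too expensive. We now choose cuts that are nearly unable to cancel one another, so that using them heavily forces $H(v)$ to be large. Put
$$L=\log n,\quad \varepsilon=(kL^2/n)^{1/24},\quad J=3kL,\quad \nu=K\sqrt{\varepsilon/m},$$
$$D=\lceil\varepsilon^{-5}\rceil,\quad d=\lfloor m/D\rfloor,\quad \eta=\varepsilon^{7/2}/\sqrt L.$$
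Here $K\ge1$ is a new absolute constant, fixed below. The hypothesis $k\le cn/L^2$ makes $\varepsilon$ as small as we please, while $\varepsilon\ge n^{-1/24}$. In particular,
$$d\ge\varepsilon^5m/4,\quad J=3\varepsilon^{24}n/L\ge\log N+2k,\quad 1\le T\le n^2,\quad \nu\le1/512.$$

5.1. *The directions.* Take $d$ disjoint *blocks* of $D$ indices. Let $Q$ be the $d\times m$ matrix whose rows are their indicator vectors divided by $\sqrt D$, so that $QQ^T=I$. The subspace
$$U_0=\{\gamma\in R^d:Q^T\gamma\in\operatorname{range}F\}$$
has codimension at most $k$ and is orthogonal to $\mathbf 1$. Let $\Pi$ now denote the orthogonal projection on $U_0$. The next two results are proved in the Appendix.

**PROPOSITION 5.1.** *There is a subspace $U$ of codimension at most $\varepsilon d/16$ in $U_0$ such that $|\Pi z|\le C\varepsilon^{-3/2}d^{-1/2}|z|_1$ whenever $\Pi z\in U$.*

**PROPOSITION 5.2.** *Suppose that subspaces $U_1,\dots,U_T$ of $R^d$ are presented one at a time. Each is orthogonal to $\mathbf 1$, has codimension at most $\varepsilon d/8$, and may depend on earlier choices. One can choose unit vectors $\gamma_t\in U_t$ so that, at all times and for all real vectors $a$,*
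$$\max_j(\gamma_t)_j\le\sqrt{8\varepsilon/d},\qquad \Big|\sum_ta_t\gamma_t\Big|\le C\varepsilon^{-1/2}\left(|a|+\sqrt{L/d}\,|a|_1\right). \tag{15}$$

The first bound in (15) is one-sided. This is what allows a rate below $1/n$.

We will choose $\gamma_t\in U$ by Proposition 5.2. The cut $g_t$ will have margin $\pi_t=\nu$ and gradient $F^TQ^T\gamma_t$, a unit vector. For real coefficients $z$ on the list, put $b(z)=\sum_t\lambda_t(z)\gamma_t$. The adversary maintains, for all $z$,
$$\begin{aligned}q_1(z)&=\eta^2|F^Tv(z)|^2+2|b(z)|^2-|\lambda(z)|^2\ge0,\\ q_2(z)&=\eta^2|F^Tv(z)|^2+2|\lambda(z)|^2-|b(z)|^2\ge0.\end{aligned} \tag{16}$$
These inequalities hold at the start of a phase. They pass from an extended list to the next list, whatever combinations the method forms.

5.2. *Bounding the gain.* The following estimate takes the place of (14).

**PROPOSITION 5.3.** *Suppose that (15) and (16) hold and that the list has a witness of energy at most $J$. If $K$ is large enough and $\varepsilon$ is small enough, all balanced weights satisfy*
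$$|\lambda|^2\le C\varepsilon^{-3}H(v),\qquad \log(\Delta(w)/\Delta_0)\le2J-\tfrac1{16}H(v)-\tfrac12\nu|\lambda|_1. \tag{17}$$

**PROOF.** Write $b=b(w)\in U$. Balance gives $F^T(v+Q^Tb)=0$. Hence $|F^Tv|=|b|$ and $\Pi Q(\mathbf 1-v)=b$. By Proposition 3.1,
$$|v-\mathbf 1|_1^2\le H(v)\sum_i(\sqrt{v_i}+1)^2\le6mH(v).$$
Since $|Qz|_1\le|z|_1/\sqrt D$, Proposition 5.1 gives $|b|^2\le C\varepsilon^{-3}H(v)$. Also $q_1(w)\ge0$ gives $|\lambda|^2\le3|b|^2$. This proves the first claim.

For the second, we begin by scaling down the heavy rows. Put $\mu_h=w_h\sum_i\alpha_{hi}$, $w_h'=w_h/\max\{1,\mu_h/4\}$ and $v'=v(w')$. Then $|v-v'|_1=\sum_h\max\{0,\mu_h-4\}$, so
$$\log\Delta(w)\le\log\Delta(w')+|v-v'|_1/4. \tag{18}$$
We have $M(w')=(W'\alpha+BQ)F$, where $W'=\operatorname{diag}(w')$ and $B$ has rows $b(w_h'e_h)^T$. By the Cauchy–Binet formula,
$$\Delta(w')\le N\Delta_0\,\Omega,\qquad \Omega=|\det(Z+\hat B\hat Q)|, \tag{19}$$
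for some $n\times n$ submatrix $Z$ of $W'\alpha$, with $\hat B$ and $\hat Q$ the corresponding rows of $B$ and columns of $Q$.

We make $Z$ diagonal and nonsingular in three steps.

(i) The determinant is affine in each column of $Z$. So we can concentrate the sum of each column in one entry without decreasing its absolute value.

(ii) If a row of $Z$ now has $l\ge2$ nonzero entries, split that row of $Z+\hat B\hat Q$ into $l$ summands, one per entry, attaching the row of $\hat B\hat Q$ to the first. Keep the summand that gives the largest absolute determinant. This loses a factor of at most $l\le2^{l-1}$, that is, at most 2 for each column of $Z$ that is emptied. Some rows of $\hat B$ may become zero.

(iii) Permute the rows so that $Z$ is diagonal. Call an index *exceptional* if its diagonal entry is below $1/32$; the emptied columns are exceptional. Replace each such entry in turn by $1/32$ or $-1/32$, whichever gives the larger absolute determinant. This loses nothing.

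Let $\zeta_i$ be the resulting diagonal entries and $\hat b_i^T$ the resulting rows of $\hat B$. For a set $I$ of at most $D$ rows, put $c_I=\sum_{i\in I}\hat b_i/\zeta_i$. Let $\lambda^I$ be the sum of the vectors $\lambda(w_h'e_h)$ over the corresponding rows $h$ of the list.

Then $c_I=b(z)$ for a vector $z$ supported on those rows, with $|z_h|\le32w_h'$. Hence $|F^Tv(z)|\le128D$, and $|\lambda_t(z)|\le32\lambda_t^I$ for all $t$. From $q_2(z)\ge0$ and (15),
$$|c_I|\le C\varepsilon^{-1/2}|\lambda^I|+C\min\left\{\eta D,\ \varepsilon^{-1/2}\sqrt{L/d}\,|\lambda^I|_1\right\}.$$
The square of the minimum is at most the product of its two arguments. For disjoint sets $I$, the nonnegative vectors $\lambda^I$ sum to at most $\lambda$. Substituting the parameters, we find for any disjoint family that
$$\sum_I|c_I|^2/D\le C\Gamma,\qquad \Gamma=\varepsilon^4|\lambda|^2+\sqrt{\varepsilon/m}\,|\lambda|_1. \tag{20}$$

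For the modified matrices, $\det(Z+\hat B\hat Q)=\det Z\cdot\det(I+\hat QZ^{-1}\hat B)$. The $j$th row of the last matrix is $(e_j+c_{I(j)}/\sqrt D)^T$, where $I(j)$ consists of the selected indices in block $j$. By Hadamard's inequality, the logarithm of its absolute determinant is at most
$$\sum_j\sum_{i\in I(j)}\frac{(\hat b_i)_j}{\zeta_i\sqrt D}+\sum_j\frac{|c_{I(j)}|^2}{2D}.$$

By the one-sided bound in (15), the terms of the double sum with $\zeta_i>0$ total at most $C\sqrt{\varepsilon/m}\,|\lambda|_1$. A term with $\zeta_i<0$ is at most $\log2+|c_{\{i\}}|^2/(2D)$. We apply (20) once to the blocks and once to these singletons.

Apart from the terms absorbed in $C\Gamma$, an exceptional index contributes a factor of at most $2\cdot\frac1{32}\cdot2=\frac18$ to $\Omega$. Any other index contributes at most $v_i'$. Each of the $k$ unselected indices contributes at least $-2$ to $G(v')$. So (5) gives
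$$\log\Omega\le G(v')+2k+C\Gamma.$$

Combine this with (18), (19) and (7), and use $H(v)\le2H(v')+2|v-v'|_1$. The result is
$$\log(\Delta(w)/\Delta_0)\le2J-\tfrac18H(v)-\nu|\lambda|_1+C\Gamma.$$
By the first claim, $C\Gamma\le C\varepsilon H(v)+(C/K)\nu|\lambda|_1$, and (17) follows. ■

5.3. *Choosing the cut.* While the phase lasts, (17) gives $H(v)\le32J$, $|\lambda|^2\le C\varepsilon^{-3}J$ and $|\lambda|_1\le4J/\nu$ for the central weights. The vectors $\lambda(w_he_h)$ are nonnegative and sum to $\lambda$, so their norms sum to at most $\sqrt m\,|\lambda|$. With (15), this yields
$$\sum_h\big(|\lambda(w_he_h)|+|b(w_he_h)|\big)\le C\varepsilon^{-1/2}\left(\sqrt m\,|\lambda|+\sqrt{L/d}\,|\lambda|_1\right)\le Y, \tag{21}$$
where $Y=C\varepsilon^{10}m/\sqrt L$. The rows of $M_1$ have norms $|b(w_he_h)|$. So Proposition 3.2 applies with this $Y$ and provides a subspace $V$.

By part (a) of that proposition and (21), there is a subspace of $R^m$ of codimension at most $CY/\eta$ on which
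$$|M^Ta|\ge|a|/2,\qquad |b(Wa)|\le\eta|a|/8,\qquad |\lambda(Wa)|\le\eta|a|/8.$$
On it, $|F^Tv(Wa)|\ge3|a|/8$. Let $Z_0$ be its image under the nonsingular matrix $W$. Then $q_i(z)\ge4|b(z)|^2$ on $Z_0$ for $i=1,2$.

Since $q_i$ is positive semidefinite, $Z_0$ has a complement $Z_i$ that is orthogonal to it with respect to $q_i$. Suppose that a unit vector $\gamma$ is orthogonal to $b(Z_1)$ and $b(Z_2)$. Writing any $z$ as $z_0+z_i$, with $z_0\in Z_0$ and $z_i\in Z_i$, we obtain
$$4(\gamma^Tb(z))^2\le4|b(z_0)|^2\le q_i(z_0)\le q_i(z). \tag{22}$$
If a new cut with direction $\gamma$ is given the coefficient $\theta$, the two forms become
$$q_1(z)+4\theta\gamma^Tb(z)+\theta^2\quad\text{and}\quad q_2(z)-2\theta\gamma^Tb(z)+\theta^2.$$
Both are nonnegative by (22), so (16) is preserved.

Now let $y$ be the trial point and $x$ the witness point. Let $U_t$ consist of those $\gamma\in U$ that are orthogonal to $b(Z_1)$ and $b(Z_2)$, and for which $F^TQ^T\gamma$ lies in $V$ and is orthogonal to $y-x$. Its codimension in $R^d$ is at most
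$$\varepsilon d/16+CY/\eta\le\varepsilon d/16+C\varepsilon^{13/2}m\le\varepsilon d/8.$$

Choose $\gamma_t\in U_t$ by Proposition 5.2, put $\xi=F^TQ^T\gamma_t$, and supply the cut
$$g_t(x')=\xi^T(x'-x)-\nu.$$
Then $g_t(y)=-\nu$, while $g_t=\nu$ at the moved witness point $x+2\nu\xi$.

Thus the adversary can complete the phase, and (17) gives $\Delta(w)\le e^{2J}\Delta_0$ throughout. Since $\nu^2=K^2\varepsilon/m$, (8) yields our second result.

**THEOREM 5.4.** *There are absolute constants $c,C>0$ such that*
$$r(n,k)\le\frac Cn\left(\frac{k\log^2n}n\right)^{1/24}$$
*whenever $1\le k\le cn/\log^2n$. In particular, $r(n,k)\ge1/(2(n+1))$ requires $k=\Omega(n/\log^2n)$.* ■

## 6. Discussion.

For any $k$-method and any finite number of iterations, the inequalities of $P_0$ and the adversary's cuts form an ordinary finite system, and every reply is a violated constraint of that system. We may append a contradictory pair of inequalities to meet the assumption in [5] that $X$ is empty or of full dimension.

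Infeasible systems have to be allowed. A method with unlimited memory could take its trial points from Vaidya's method, and would then quickly find a point of any full-dimensional $X$. Our theorems concern what the retained dual vectors *prove* about $X$.

Two other restrictions should be kept in mind. First, we measure progress by volume, as in the comparison made in [5]; a polytope of large volume may still be thin in one direction. Second, the adversary chooses the violated constraint and knows the retained inequalities. The theorems therefore do not cover methods that search the whole system for a good cut, or that conceal random choices.

The order in (2) is exact for fixed $k$. We do not claim that its dependence on $k$ is best possible, and we have not optimized the exponent in (3). It would be interesting to remove the factor $\log^2n$, which would show that the ellipsoid rate requires $n+\Theta(n)$ dual vectors.

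## Appendix.

**PROOF OF PROPOSITION 5.1.** This is the usual random-kernel argument for theorems of Kashin's type [8]. We use the following bounds [7, Theorem II.13]. For a $j\times q$ standard Gaussian matrix, the largest singular value exceeds $\sqrt j+\sqrt q+a$ with probability at most $e^{-a^2/2}$. If $q\le j$, the smallest is below $\sqrt j-\sqrt q-a$ with at most the same probability.

Let $j=\lfloor\varepsilon d/16\rfloor$ and $q=\lceil\varepsilon^2d\rceil$, and let $\Xi$ be a $j\times d$ standard Gaussian matrix. There are at most $(e/\varepsilon^2)^q$ coordinate subspaces of dimension $q$. We apply the second bound, with $a=\sqrt j/4$, to their images under $\Pi$. For small $\varepsilon$, some $\Xi$ then has operator norm at most $3\sqrt d$ and satisfies $|\Xi\Pi z'|\ge\sqrt j\,|\Pi z'|/2$ whenever $z'$ has at most $q$ nonzero components. Put $U=U_0\cap\ker\Xi$.

Write $z=z'+z''$, where $z'$ retains the $q$ components largest in absolute value. Then $|z''|\le|z|_1/\sqrt q$. If $\Pi z\in U$, we have $\Xi\Pi z'=-\Xi\Pi z''$, so $|\Pi z'|\le6\sqrt{d/j}\,|z''|$. The result follows. ■

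**PROOF OF PROPOSITION 5.2.** We first construct a random unit vector in $U_t$, using the continuous form of the walk of Lovett and Meka [11]. Start a standard Brownian motion in $U_t$ at the origin. Whenever a coordinate reaches $-1$ or $\varepsilon$, freeze it and continue in the subspace of $U_t$ that leaves all frozen coordinates unchanged. Let $\chi$ be the position at time 8.

Since $\sum\chi_j=0$ and $\sum(\chi_j+1)(\varepsilon-\chi_j)\ge0$, we always have $|\chi|^2\le\varepsilon d$. Now $E|\chi|^2$ is the time integral of the expected dimension of the subspace of motion, and that dimension never increases. Its final expectation is therefore at most $\varepsilon d/8$. So the number $n_0$ of unfrozen coordinates has mean at most $\varepsilon d/4$.

If $n_-$ coordinates equal $-1$, then $\sum\chi_j=0$ gives $(1+\varepsilon)(n_-+n_0)\ge\varepsilon d$. Hence $E|\chi|^2\ge En_-\ge\varepsilon d/4$, and $|\chi|^2\ge\varepsilon d/8$ with probability at least $1/8$. Condition on this event and put $\gamma=\chi/|\chi|$. This vector satisfies the first bound in (15).

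For a unit vector $z$, the unconditioned variable $z^T\chi$ is the final value of a continuous martingale with quadratic variation at most 8. Thus $E\exp(\theta z^T\chi)\le\exp(4\theta^2)$ for all $\theta$, which implies $E\exp((z^T\chi)^2/32)\le\sqrt2$. After conditioning,
$$E\exp\left(\varepsilon d(z^T\gamma)^2/256\right)\le12. \tag{A.1}$$

Now let $q=\lceil d/L\rceil$, and take a $1/2$-net of the unit sphere with at most $5^d$ points. Define
$$\Psi_t=\sum_z\sum_I\ \prod_{i\in I,\ i\le t}\tfrac1{12}\exp\left(\varepsilon d(z^T\gamma_i)^2/256\right),$$
where $z$ runs over the net and $I$ over the subsets of $\{1,\dots,T\}$ of size at most $q$. By (A.1), we can always choose $\gamma_t$ so that $\Psi_t\le\Psi_{t-1}$. Also $\Psi_0\le5^d(T+1)^q\le e^{Cd}$.

It follows that $\sum_{i\in I}(z^T\gamma_i)^2\le C/\varepsilon$ for every net point and every set of at most $q$ chosen vectors. Any such set therefore forms a matrix of operator norm at most $C\varepsilon^{-1/2}$.

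Finally, as in [6], order the components of $a$ by decreasing absolute value and split them into groups of $q$. Each group after the first has Euclidean norm at most $q^{-1/2}$ times the $\ell_1$ norm of its predecessor. The group norms thus sum to at most $|a|+|a|_1/\sqrt q$, which gives the second bound in (15). ■
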